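# Non-Convergence above and Convergence below the Penalty Threshold for the Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the gradient method with Armijo backtracking on the exact penalty function of a $C^2$ equality constrained problem. The problem has fewer constraints than variables and a unique solution, at which the constraint gradients are independent. We prove in two settings that, above the penalty threshold, the starting points which lead to the solution form a set of Lebesgue measure zero. For every objective and all but countably many initial step lengths, this holds for one constraint and step halving. It also holds for several constraints with the Euclidean penalty, under conditions on the scaling or on the trial step. For a generic $C^2$ objective satisfying the second-order sufficient condition, it holds for the $\ell_1$, $\ell_2$ and $\ell_\infty$ penalties with any number of constraints. We also show that, for the Euclidean penalty, one gradient step per dual penalty update converges locally to the solution without reaching the threshold. This needs the optimal value, a nonzero multiplier, a second-order condition, and differentiability of the dual function at the threshold.

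**Key words:** Penalty function method, least exact penalty parameter, penalty parameter update, gradient method, Armijo line search, nonsmooth optimization.

**Mathematical Subject Classification:** 49M30; 49M37; 65K05; 90C26; 90C30.

## 1 Introduction

An exact penalty function replaces a constrained problem by a single unconstrained one. Let $f_0$ be the objective and let $f^+\ge 0$ measure the violation of the constraints. The minimizers of $f_0+d\,f^+$ are the solutions of the original problem as soon as $d$ exceeds a number $\bar d_{\min}$, called the *penalty threshold*; see [5]. As far as minimizers are concerned, all parameters above the threshold are equally good.

Computation suggests otherwise. Burachik and Kaya [4] report that a local solver, applied above the threshold, stops at feasible points which are not optimal. They attribute this to ill-conditioning, and propose to approach the threshold from below with an update rule based on dual information. Their convergence theorem assumes that every subproblem is solved globally. This leaves two questions. Is crossing the threshold harmful even in exact arithmetic, and even by a small margin? Does the approach from below work when only local descent steps are available?

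We study these questions for the gradient method. Wolfe [14] showed by an example that this method can fail on a nonsmooth convex function, and such failures are commonly observed; see [12]. The closest earlier result is due to Asl and Overton [2]. They prove that, with an Armijo–Wolfe line search, the method stalls on the function $a|x_1|+x_2+\dots+x_n$ when $a$ is large enough. That function is piecewise linear and has no minimizer. For randomized direct search, conditions for premature convergence with positive probability are given in [7, 8]. We know of no earlier theorem giving failure of the gradient method from almost every starting point on a general class of nonlinear problems.

Our main aim is to prove such a theorem. Consider a $C^2$ problem with $n$ variables, $m<n$ equality constraints, and a unique solution at which the constraint gradients are independent. Let $d>\bar d_{\min}$. Theorem 3 shows, for all but countably many initial step lengths, that the solution is reached only from a set of measure zero in each of the following cases:

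- there is one constraint, and the line search reduces the step by a factor of at least two;
- the same line search is used with the Euclidean penalty, the constraint Jacobian is well conditioned, and $d$ is large;
- the penalty is Euclidean, and the first trial step is a sufficiently small multiple of $f^+$.

In the first and third cases $d$ may be arbitrarily close to the threshold. Theorem 4 covers the Euclidean and all polyhedral penalties, for any $m$ and any $d>\bar d_{\min}$. It requires the objective to be generic in $C^2$ and to satisfy the second-order sufficient condition.

These statements resemble the theorems on avoidance of strict saddle points [11, 13], and we borrow from those works the passage from a local to a global null set. The local argument is different. The point avoided here is the global minimizer, and the line search can be discontinuous at every scale near it. We count the ways in which the line search can separate two runs that both approach the solution.

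Our second aim is to show that the approach from below avoids this failure. Theorem 5 combines the update rule of [4] with a single gradient step per update, for the Euclidean penalty. It assumes the differentiability condition of [4], a nonzero multiplier, a second-order condition and knowledge of the optimal value. It gives local convergence at the rate $O(1/k)$, and a linear rate for one constraint with a constant trial step.

Section 2 describes the problem and the method. Section 3 contains the non-convergence results, and Section 4 treats the dual penalty update. Section 5 gives two examples, and Section 6 lists what remains open.

## 2 Preliminaries

We consider the problem

$$(P)\qquad \text{minimize } f_0(x) \text{ over } x\in X \text{ subject to } f^+(x):=\varphi(h(x))=0 .$$

Here $X\subset\mathbb R^n$ is compact and lies in the interior of a closed ball $B$. The functions $f_0:B\to\mathbb R$ and $h:B\to\mathbb R^m$ are of class $C^2$. The function $\varphi$ is either the Euclidean norm $|\cdot|$ or a polyhedral norm $\varphi(w)=\max_i\langle v_i,w\rangle$. We also write $|\cdot|$ for the Euclidean operator norm, and "meas" for Lebesgue measure.

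Put $L(x,d):=f_0(x)+d\,f^+(x)$ on $X$, and $L(x,d):=+\infty$ elsewhere. The dual function is $H(d):=\min_x L(x,d)$, and $X(d)$ is the set of minimizers. Let $S(P)$ and $\bar H$ be the solution set and the optimal value of $(P)$, and let

$$\bar d_{\min}:=\inf\{d: H(d)=\bar H\}.$$

**Theorem 1** ([4, Theorems 3 and 4]) *Suppose that $\bar d_{\min}$ is finite. Then $H(d)=\bar H$ if and only if $d\ge\bar d_{\min}$, and $X(d)=S(P)$ for $d>\bar d_{\min}$. Moreover, $X(\bar d_{\min})=S(P)$ if and only if $H$ is differentiable at $\bar d_{\min}$.*

Our standing assumption is the following.

**(A)** $S(P)=\{\bar x\}$ with $\bar x\in\operatorname{int}X$, and $J:=Dh(\bar x)$ has rank $m$, where $1\le m<n$.

We translate so that $\bar x=0$. Let $\lambda$ be the multiplier, so that $\nabla f_0(0)+J^\top\lambda=0$. Put $\Lambda:=f_0+\langle\lambda,h\rangle-\bar H$. Then $\Lambda(0)=0$, $\nabla\Lambda(0)=0$, and on $X$

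$$L(x,d)-\bar H=\Lambda(x)+d\,\varphi(h(x))-\langle\lambda,h(x)\rangle. \tag{1}$$

Under (A) the threshold is finite. Indeed, near $0$ the distance to the feasible set is $O(f^+)$, so $f_0\ge\bar H-O(f^+)$ there. Away from $0$, the function $f^+$ has a positive lower bound on $\{x\in X: f_0(x)\le\bar H\}$. Also $\bar d_{\min}>-\infty$, since infeasible points exist. Differentiating the inequality $L(\cdot,\bar d_{\min})\ge\bar H$ along rays from $0$ gives

$$\langle\lambda,w\rangle\le\bar d_{\min}\,\varphi(w)\qquad\text{for all } w\in\mathbb R^m. \tag{2}$$

At an infeasible point $x$, let $v(x):=h(x)/|h(x)|$ in the Euclidean case. In the polyhedral case, let $v(x)$ be the first $v_i$ attaining the maximum at $h(x)$. Put

$$g(x):=\nabla f_0(x)+d\,Dh(x)^\top v(x).$$

This is the gradient of $f_0+d\,f^+$ wherever that gradient exists.

Fix $\alpha>0$ and $c,\theta\in(0,1)$. The first trial step is either *constant*, $\bar t(x)=\alpha$, or *proportional*, $\bar t(x)=\alpha f^+(x)$. The second choice reflects the curvature of the Euclidean penalty, which is of order $1/f^+$ when $m\ge2$.

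**Gradient Method**

**Step 0** Choose $x_0\in X$.

**Step $k$** Given an infeasible $x_k$, let $i_k$ be the least integer $i\ge0$ for which $t=\theta^i\,\bar t(x_k)$ satisfies

$$L(x_k-t\,g(x_k),d)\le L(x_k,d)-c\,t\,|g(x_k)|^2. \tag{3}$$

Call this step $t_k$, and set $x_{k+1}=x_k-t_k\,g(x_k)$. If $x_k$ is feasible, or if no such $i$ exists, set $t_k=0$ and $x_{k+1}=x_k$.

The *basin* of $\bar x$ is the set of $x_0\in X$ for which $\bar x$ is an accumulation point of $\{x_k\}$.

Let $\mathcal D:=\{x\in\operatorname{int}B: h(x)\ne0\}$. Each nontrivial iteration applies one of countably many $C^1$ maps $\mathcal D\to\mathbb R^n$, which we call *step maps*. There is one for each index $i$ and, in the polyhedral case, each choice of $v$. Call a map *regular* if its Jacobian determinant is nonzero almost everywhere. The next lemma is standard; compare [13].

**Lemma 1**

*(a) Given countably many regular $C^1$ maps on $\mathcal D$ and a null set, the points sent into that set by some finite composition of the maps form a null set.*

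*(b) If $V:\mathcal D\to\mathbb R^n$ is $C^1$, then $x\mapsto x-tV(x)$ is regular for all but countably many $t$.*

**Proof.** A regular map is a local diffeomorphism off a null set. Hence preimages of null sets are null, which gives (a). For (b), each $x$ satisfies $\det(I-tDV(x))=0$ for at most $n$ values of $t$. The measures of the singular sets therefore sum, over all $t$, to at most $n\operatorname{meas}\mathcal D$. $\square$

## 3 Exact Penalty Parameters and the Gradient Method

In this section we assume (A) and fix $d>\bar d_{\min}$. Let $\Pi$ be the orthogonal projection onto $T:=\ker J$, and define

$$F:=L(\cdot,d)-\bar H,\qquad z(x):=J^\top(JJ^\top)^{-1}h(x),\qquad r(x):=|z(x)|,$$

$$N(\zeta):=d\,\varphi(J\zeta)-\langle\lambda,J\zeta\rangle,\qquad \nu(x):=J^\top(d\,v(x)-\lambda).$$

Then $z(x),\nu(x)\in T^\perp$, $h=Jz$, $Dz(0)=I-\Pi$, and $F=\Lambda+N\circ z$. By (2), there is $a>0$ with $N(\zeta)\ge a|\zeta|$ on $T^\perp$. Since $\langle\nu(x),z(x)\rangle=N(z(x))$, we have $|\nu(x)|\ge a$.

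The function $F$ is nonnegative and vanishes only at $0$. For $\delta>0$, the set $U:=\{F\le\delta\}$ is a neighbourhood of $0$ which the method never leaves. Its radius $\rho:=\max_U|x|$ tends to $0$ with $\delta$. We take $\delta$ as small as needed. The letter $C$ and the symbol $O(\cdot)$ refer to constants that do not depend on $\delta$, on the starting point, or on the iteration number. At infeasible points of $U$,

$$g=\nu+O(|x|),\qquad a/2\le|g|\le C,\qquad |\Pi g|\le C|x|. \tag{4}$$

We begin with a finite length estimate of the kind used in [1, 2].

**Theorem 2** *Assume (A), let $d>\bar d_{\min}$, and let $\delta$ be small. For $x_0\in U$ we have $\sum_k t_k\le C\,F(x_0)$, and $\{x_k\}$ converges to a point $x_\infty$ with*

$$|\Pi x_\infty-\Pi x_0|\le C|x_0|^2. \tag{5}$$

*For the Euclidean penalty, $x_\infty$ is feasible.*

**Proof.** By (3) and (4), $c(a/2)^2\sum_k t_k\le F(x_0)\le C|x_0|$. Thus the sequence converges and $|x_k|\le C|x_0|$ for all $k$. The last bound in (4) now gives (5). If $\varphi$ is Euclidean and $x_\infty$ is infeasible, then $F$ is $C^2$ near $x_\infty$. The accepted steps are then bounded away from zero, which is impossible. $\square$

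By (5), the part of the basin in $U$ lies in the cusp $|\Pi x|\le C|x|^2$. This cusp has positive measure, and the line search could conceivably keep steering a positive proportion of the runs into it. Our main result excludes this. For $0\le\epsilon\le1/2$, put

$$W_\epsilon:=\{x_0\in U: |x_\infty-\bar x|\le\epsilon\}.$$

**Theorem 3** *Assume (A), let $\varphi$ be Euclidean, and let $d>\bar d_{\min}$. Suppose that one of the following holds.*

*(i) The trial step is constant and $m=1$. Either $\theta\le1/2$, or $c$ lies outside a countable set $\mathcal C$ determined by the problem, $d$ and $\theta$.*

*(ii) The trial step is constant and $\theta\le1/2$. The ratio of the largest to the smallest singular value of $J$ is at most $1+\epsilon_0$, and $\bar d_{\min}\le\epsilon_0d$. Here $\epsilon_0>0$ depends only on $c$ and $\theta$.*

*(iii) The trial step is proportional and $\alpha d\,|J|^2<\min\{1,\,2(1-c)\}$.*

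*Then:*

*(a) For small $\delta$ there are $s<1$ and $C$ such that $\operatorname{meas}W_\epsilon\le C\epsilon^{\,n-m-s}$ for $0<\epsilon\le1/2$. In particular, from almost every $x_0\in U$ the method converges to a feasible point which does not solve $(P)$.*

*(b) If $\alpha$ lies outside a countable set determined by the problem, $d$ and $\theta$, then the basin of $\bar x$ has measure zero.*

We need three lemmas, all under the hypotheses of Theorem 3. The first describes one iteration in the region

$$K:=\{x\in U: 0<|x|\le4\,r(x)\}.$$

On $K$ we have $F=N\circ z+O(r^2)$, so $r/C\le F\le Cr$.

**Lemma 2** *There are $q<1$ and $\kappa>0$ with the following property. Let $x\in K$ and $r=r(x)$. Let $t$ be the step accepted at $x$, and let $\Phi$ be the corresponding step map. Then:*

*(a) $r/C\le t\le Cr$ and $F(\Phi(x))\le qF(x)$.*

*(b) $|D\Phi(w)|\le1+Ct$ and $|\Pi(D\Phi(w)-I)|\le Ct$ whenever $|w-x|\le\kappa r$.*

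**Proof.** Write $\zeta=z(x)$ and $E(t):=F(x-tg)-F(x)+ct|g|^2$. A trial step satisfies (3) exactly when $E(t)\le0$. Since $F\ge0$, this forces $t\le Cr$. For $t=O(r)$, the estimates (4) give

$$z(x-tg)=\zeta-t\nu+O(tr),\qquad E(t)=N(\zeta-t\nu)-N(\zeta)+ct|\nu|^2+O(tr). \tag{6}$$

The second claim in (a) follows from the first by (3) and (4). It remains to prove the lower bound on $t$ and part (b).

*Case (i).* Identify $T^\perp$ with $\mathbb R$. There are $a_+,a_->0$ with $N(\zeta)=\max\{a_+\zeta,-a_-\zeta\}$. Let $\sigma$ be the sign of $\zeta$, so that $\nu=\sigma a_\sigma$, and put

$$b_\sigma:=\frac{a_\sigma(a_{-\sigma}+c\,a_\sigma)}{a_++a_-}<a_\sigma.$$

Then (6) reads

$$E(t)=\max\{-(1-c)a_\sigma^2t,\ (a_++a_-)(b_\sigma t-r)\}+O(tr).$$

Consequently,

$$\text{(3) holds if } b_\sigma t\le r-Cr^2,\qquad \text{(3) fails if } b_\sigma t\ge r+Cr^2. \tag{7}$$

This gives (a). Off the feasible set $\nabla^2F$ is bounded, and $D\Phi=I-t\nabla^2F$. This gives (b).

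*Case (ii).* Rescaling $h$, and $d$ inversely, does not change $L$. We may therefore assume that the singular values of $J$ lie in $[1,1+\epsilon_0]$. Put

$$\tau:=td/r,\qquad \tau^*:=2/(1+c),\qquad \mathcal I:=[\theta\tau^*/2,\ 1+\tau^*/2]\subset(0,2).$$

Choose $q_0\in(\theta,1)$ larger than $\max_{\tau\in\mathcal I}|1-\tau|$. Then choose $\omega\in(0,1/4)$ such that

$$(1+\omega)\tau^*\in\mathcal I,\qquad q_0(1+2\omega)<1-2\omega. \tag{8}$$

Write $o(1)$ for terms bounded by $C_c\,\epsilon_0+C\rho$, where $C_c$ depends only on $c$. By (2), $|\lambda|\le\epsilon_0d$. Hence $N=(1+o(1))\,d\,|\cdot|$ on $T^\perp$, and $\nu=d(\zeta/r+o(1))$. Since $F\ge0$, condition (3) forces $\tau\le2/c$. For such $\tau$, (6) gives

$$z(x-tg)=(1-\tau)\zeta+o(1)\,r,$$

$$E(t)=dr\big[\max\{-(1-c)\tau,\ (1+c)(\tau-\tau^*)\}+o(1)\big].$$

Take $\epsilon_0$ small in terms of $c$ and $\theta$, and then take $\delta$ small. Condition (3) fails for $\tau\ge(1+\omega)\tau^*$, and it holds for $\theta(1-\omega)\tau^*\le\tau\le(1-\omega)\tau^*$. The first trial step $\alpha$ is rejected. The accepted step therefore satisfies

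$$\theta(1-\omega)\tau^*\le\tau\le(1+\omega)\tau^*,\qquad r(\Phi(x))\le q_0\,r. \tag{9}$$

This gives (a). For (b), write

$$\nabla^2F(w)=Dz(w)^\top\nabla^2N(z(w))\,Dz(w)+O(1).$$

The matrix $\nabla^2N(z(w))$ is positive semidefinite, with norm at most $d(1+\epsilon_0)^2/r(w)$. Since $\max\mathcal I<2$, the first term on the right, multiplied by $t$, has its eigenvalues in $[0,2]$ when $\epsilon_0$, $\kappa$ and $\delta$ are small. This proves the first bound in (b). The second follows from $\Pi Dz(w)^\top=O(r)$.

*Case (iii).* Let $t=\alpha|J\zeta|$. Concavity of the square root gives

$$|J\zeta-tJ\nu|\le|J\zeta|-t\langle v(x),J\nu\rangle+\frac{t^2|J\nu|^2}{2|J\zeta|}.$$

Hence $E(t)\le-t|\nu|^2(1-c-\alpha d|J|^2/2)+O(tr)<0$. So the first trial step is accepted, and (a) holds.

Now $\Phi(w)=w-\alpha\big(|h(w)|\nabla f_0(w)+d\,Dh(w)^\top h(w)\big)$. Therefore

$$D\Phi(w)=I-\alpha d\,J^\top(I-Z)J+O(r),\qquad Z:=\lambda\,v(w)^\top/d,$$

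and $|Z|\le1$ by (2). For $y\in\mathbb R^n$ and $u:=(I-Z)Jy$, we have

$$2\langle Jy,u\rangle-|u|^2=|Jy|^2-|ZJy|^2\ge0.$$

It follows that

$$|y-\alpha dJ^\top u|^2\le|y|^2-\alpha d\,(1-\alpha d|J|^2)\,|u|^2\le|y|^2.$$

Together with $\Pi J^\top=0$, this proves (b). $\square$

Fix $\epsilon\in(0,1/2]$. Constants below do not depend on $\epsilon$. For $x_0\in W_\epsilon$, write $r_k=r(x_k)$. Applying (5) to the run from $x_k$ gives $|\Pi x_k|\le\epsilon+C|x_k|^2$. Also $|(I-\Pi)x_k|\le r_k+C|x_k|^2$. Since $\rho$ is small, these inequalities imply

$$|x_k|\le2(\epsilon+r_k),\qquad |\Pi x_k|\le C(\epsilon+r_k^2). \tag{10}$$

In particular, $x_k\in K$ whenever $r_k\ge\sqrt\epsilon$. By Lemma 2(a), there is a first index $k$ with $r_k<\sqrt\epsilon$, and $k\le C\log(1/\epsilon)$. The string $(i_0,\dots,i_{k-1})$, which may be empty, will be called the *word* of $x_0$. A *slice* is the intersection of $W_\epsilon$ with a translate of $T$.

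**Lemma 3** *Suppose that $x_0$ and $x_0'$ lie in the same slice, and that their words have a common prefix of length $k$. Then*

$$|x_k-x_k'|\le2|x_0-x_0'|\le C(\epsilon+r_k^2). \tag{11}$$

**Proof.** Put $\Delta_j=x_j-x_j'$, and use induction on $k$. For $j<k$ we have $\epsilon\le r_j^2$. The induction hypothesis then gives $|\Delta_j|\le Cr_j^2\le\kappa r_j$. Both runs use the same step map at time $j$, so Lemma 2(b) yields

$$|\Delta_{j+1}|\le(1+Ct_j)|\Delta_j|,\qquad |\Pi(\Delta_{j+1}-\Delta_j)|\le Ct_j|\Delta_j|.$$

Since $\sum_jt_j\le C\delta$ and $\Pi\Delta_0=\Delta_0$, we obtain $|\Delta_k|\le2|\Delta_0|$ and $|\Pi\Delta_k|\ge|\Delta_0|/2$. These two bounds are trivial for $k=0$.

Next, $r(x_k')\le r_k+C|\Delta_0|$. Applying (10) to both runs gives

$$|\Delta_0|/2\le|\Pi x_k|+|\Pi x_k'|\le C(\epsilon+r_k^2)+C|\Delta_0|^2.$$

The last term can be absorbed on the left, because $|\Delta_0|\le2\rho$. The constant so obtained does not depend on the constant in the induction hypothesis, which completes the induction. $\square$

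**Lemma 4** *There is $s<1$ such that the points of any slice have at most $C\epsilon^{-s}$ different words.*

**Proof.** The prefixes of these words form a finite rooted tree of depth at most $C\log(1/\epsilon)$. It suffices to bound the number of leaves, since a logarithmic factor can be absorbed by slightly increasing $s$.

Call a point of the slice *active* at a node if the node is a proper prefix of its word. By (11), two points active at a node of length $j$ satisfy

$$|x_j-x_j'|\le Cr_j^2. \tag{12}$$

A node with more than one child will be called a *fork*. In case (iii) all indices are zero and there are no forks.

*Case (ii).* At a fork, some step $t$ is accepted by one active point, while another active point accepts a step of length at most $\theta t$. By (9) and (12), every active point satisfies

$$(1-2\omega)\tau^*\le td/r_j\le(1+2\omega)\tau^*.$$

By (8), at most one trial step lies in this range. So the fork has two children, and we label it by $t$.

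Each leaf is the word of some point. Applying (8) and (9) to the run from that point shows that the labels decrease strictly along the path to the leaf. All labels belong to $\{\alpha\theta^i\}\cap[\sqrt\epsilon/C,\,C]$. A path thus has at most $\frac12\log_2(1/\epsilon)+C$ forks, and there are at most $C\epsilon^{-1/2}$ leaves.

*Case (i).* By (12), all points active at a node have the same sign $\sigma$ of $z(x_j)$. By (7) and (12), a fork has exactly two children, corresponding to steps $t$ and $\theta t$, and every active point satisfies

$$z(x_j)=\sigma b_\sigma t+O(r_j^2). \tag{13}$$

Label the fork by $a_\sigma b_\sigma t$. This number equals $(1+O(\rho))F(x_j)$. By Lemma 2(a), the labels decrease strictly along each path.

The labels lie in $[\sqrt\epsilon/C,\,C]$ and belong to two geometric progressions of ratio $\theta$. List their possible values as $y_1>\dots>y_M$, so that

$$M\le\frac{\log(1/\epsilon)}{\log(1/\theta)}+C.$$

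There are at most $2^M$ leaves. This proves the lemma when $\theta<1/2$.

Suppose that $\theta=1/2$. If the two progressions coincide, then $M\le\frac12\log_2(1/\epsilon)+C$ and we are done. Otherwise the ratios $y_{p+1}/y_p$ take at most two fixed values, both larger than $1/2$. Consider a point which takes the shorter step at a fork. By (6) and (13),

$$F(x_{j+1})=t\max\{a_\sigma(b_\sigma-a_\sigma/2),\ a_{-\sigma}(a_\sigma/2-b_\sigma)\}+O(r_j^2).$$

The maximum is at most $a_\sigma b_\sigma/2$. This follows from $b_\sigma<a_\sigma$ and from the identity $a_{-\sigma}(a_\sigma-b_\sigma)=a_\sigma b_\sigma-ca_\sigma^2$. Hence, after the shorter step at a fork labelled $y_p$, the label $y_{p+1}$ cannot occur.

Let $A_p$ be the largest number of leaves in a subtree all of whose labels have index at least $p$. Then $A_p\le A_{p+1}+A_{p+2}$, and $A_p=1$ for $p>M$. Therefore

$$A_1\le C\Big(\frac{1+\sqrt5}{2}\Big)^M\le C\epsilon^{-0.7}.$$

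Finally, let $\theta$ be arbitrary. Consider the countably many expressions

$$\sigma b_\sigma-\sigma'b_{\sigma'}\theta^{e}-\sum_p\sigma_pa_{\sigma_p}\theta^{e_p}. \tag{14}$$

Here the sum is finite, $\sigma,\sigma',\sigma_p$ are signs, $e,e_p$ are integers, and $(\sigma',e)\ne(\sigma,0)$. Each expression is an affine function of $c$ with the nonzero slope $(\sigma a_\sigma^2-\sigma'a_{\sigma'}^2\theta^e)/(a_++a_-)$. Let $\mathcal C$ be the set of their roots, and let $c\notin\mathcal C$.

Fix $R>1$. Suppose that a path has forks at times $j<l$, with $F(x_l)>F(x_j)/R$. By Lemma 2(a), the number $l-j$ and the ratios of all the steps involved are bounded in terms of $R$. Sum the first formula in (6) from $j$ to $l-1$, use (13) at both forks, and divide by the step $t$ of the first fork. We find that one of finitely many expressions (14) is $O(r_j)$, with a constant depending on $R$. The condition $(\sigma',e)\ne(\sigma,0)$ holds because the two labels differ.

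These expressions are nonzero, so $r_j$ is bounded below in terms of $R$. Thus, after a bounded number of iterations, $F$ decreases by a factor of at least $R$ between consecutive forks. Up to an additive constant, a path has at most $\log(1/\epsilon)/(2\log R)$ forks. Taking $R$ large completes the proof. $\square$

**Proof of Theorem 3.** By Lemma 3, the points of a slice having a given word form a set of diameter at most $C\epsilon$. By Lemma 4, each slice has $(n-m)$-dimensional measure at most $C\epsilon^{\,n-m-s}$. The set $W_\epsilon$ is bounded and Borel, so Fubini's theorem gives the estimate in (a).

Since $n-m\ge1>s$, the set $W_0$ is null. The rest of (a) follows from Theorem 2.

Every run from the basin enters $U$, and then lies in $W_0$. By Lemma 1(b), all step maps are regular unless $\alpha$ belongs to a countable set. Lemma 1(a) gives (b). $\square$

The classical update multiplies the penalty parameter by a fixed number $\gamma>1$ until the parameter is judged large enough. With one constraint, no criterion for making this judgement avoids the failure.

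**Corollary 1** *Assume (A), with $m=1$, a constant trial step and $\theta\le1/2$. Let the penalty parameter at each iteration be chosen in any manner from $\{d_0\gamma^j: j\ge0\}$. For all but countably many $\alpha$, the following holds for almost every $x_0$. If the parameter is eventually constant and larger than $\bar d_{\min}$, then $\bar x$ is not an accumulation point of $\{x_k\}$.*

**Proof.** Apply Lemma 1 to the step maps of all these parameters, and to the union of the null sets $W_0$ of those which exceed $\bar d_{\min}$. $\square$

**Remark 1** The proof gives Theorem 3(a) for every $s>0$ in case (iii), and in case (i) with $c\notin\mathcal C$. The condition on $J$ in case (ii) holds, for example, for linear constraints with orthonormal rows, and for the constraint $Y^\top Y=I$ with the Frobenius norm on symmetric matrices.

We now allow polyhedral norms, and remove the additional restrictions on $m$, $J$, $d$ and the line search parameters. In return, we exclude a meagre set of objectives, that is, a countable union of nowhere dense subsets of the Banach space $C^2(B)$.

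**Theorem 4** *Fix $X$, $h$, $d$, a Euclidean or polyhedral norm $\varphi$, and the parameters $\alpha,c,\theta$. Use the constant trial step. There is a meagre set $\mathcal M\subset C^2(B)$ with the following property. If $f_0\notin\mathcal M$ satisfies (A), $\nabla^2\Lambda(\bar x)$ is positive definite on $T$, and $\bar d_{\min}<d$, then the basin of $\bar x$ has measure zero.*

**Proof.** We first define $\mathcal M$. Fix a step map $\Phi$ with step $t$, a compact set $\mathcal D'\subset\mathcal D$, and $\xi>0$. Consider the objectives $f$ for which $D\Phi$ is singular on a subset of $\mathcal D'$ of measure at least $\xi$. They form a closed set, by the reverse Fatou lemma. Adding $\tau|x|^2/2$ to $f$ subtracts $t\tau I$ from $D\Phi$. As in Lemma 1(b), only finitely many $\tau$ give a member of this closed set, so it is nowhere dense. Hence the objectives having a step map which is not regular form a meagre set $\mathcal M_1$.

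For $f\in C^2(B)$, let $W(f)$ be the set of starting points whose run converges to a solution of the problem with objective $f$. The iterates are Borel functions of $(f,x_0)$, and the optimal value is continuous in $f$. Thus, for each closed ball $V$ with rational centre and radius and each rational $\xi>0$, the set

$$\mathcal B(V,\xi):=\{f:\operatorname{meas}(W(f)\cap V)\ge\xi\}$$

is Borel. Every Borel set differs from an open set by a meagre set [9]. Let $\mathcal O(V,\xi)$ be such an open set. Define $\mathcal M$ as the union of $\mathcal M_1$ and all these meagre differences.

Let $f_0\notin\mathcal M$ satisfy the hypotheses. We keep the notation of this section for $f_0$. By Lemma 1(a), it suffices to show that $W(f_0)\cap\{F<\delta\}$ is null. Suppose that it is not. Then $f_0\in\mathcal B(V,\xi)$ for some $V\subset\{F<\delta\}$ and some $\xi$, and so $f_0\in\mathcal O(V,\xi)$. Fix an integer $M>\operatorname{meas}(V)/\xi$. We shall find $M$ members of $\mathcal B(V,\xi)$ whose sets $W(f)\cap V$ are pairwise disjoint, which is a contradiction.

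Choose a unit vector $e\in T$. Let $\psi$ be a smooth function, supported in the open unit ball, with $\psi(x)=\langle e,x\rangle$ for $|x|\le1/2$. Put

$$f_i(x):=f_0(x)+u(x)-i\,\omega\,\ell^2\,\psi(x/\ell),\qquad i=1,\dots,M,$$

where $\|u\|_{C^2}<\ell^3$. Fix $\omega>0$ so small that all $f_i$ belong to $\mathcal O(V,\xi)$ for all small $\ell$. For each such $\ell$, Baire's theorem lets us choose $u$ so that all $f_i$ belong to $\mathcal B(V,\xi)$. The function $f_i-f_0$ is $O(\ell^2)$, and its gradient is $O(M\omega\ell+\ell^3)$.

Let $p_i$ be any solution for the objective $f_i$. The second-order condition, uniqueness of $\bar x$ and compactness give $\mu>0$ with $f_0(x)-\bar H\ge\mu|x|^2$ at all feasible points. Since $f_i(p_i)\le f_i(0)$, we have

$$\mu|p_i|^2\le C(M\omega\ell+\ell^3)\,|p_i|.$$

We take $\omega$ small enough for this to imply $|p_i|<\ell/2$. The first-order condition at $p_i$ then says that

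$$\ell^{-1}\big(\nabla\Lambda(p_i)+\nabla u(p_i)\big)-i\,\omega\,e\ \perp\ \ker Dh(p_i).$$

Every limit of $p_i/\ell$ as $\ell\to0$ lies in $T$, because $h(p_i)=0$. Hence

$$p_i/\ell\to i\,\omega\,y, \tag{15}$$

where $y\ne0$ is the unique vector in $T$ with $\Pi\nabla^2\Lambda(0)y=e$.

Suppose that the runs for $f_i$ and $f_j$, with $i\ne j$, start at the same point of $V$ and converge to solutions $p_i$ and $p_j$. For small $\ell$ both runs stay in $U$, and their directions satisfy

$$g=\nu+O(|x|+\ell),\qquad a/4\le|g|\le C. \tag{16}$$

By (15) the limits differ. Let $x$ be the last iterate before the two runs first separate. We claim that $|x|\le C\ell$.

If $|x|>\ell$, the two objectives have the same value and gradient at $x$. The runs can then separate only if some trial point $x-tg$ has norm at most $\ell$ and is rejected by one of them. In that case $x=tg+O(\ell)$, and (16) gives

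$$F(x)=\langle\nu,x\rangle+O(|x|^2)=t|g|^2+O(|x|^2+\ell).$$

Rejection gives $F(x)-ct|g|^2\le C\ell$. Thus $(1-c)t|g|^2\le C(|x|^2+\ell)$, and so $|x|\le C(|x|^2+\ell)$. Since $\rho$ is small, the claim follows.

From $x$ onwards, each run decreases its penalty function by $O(\ell)$ in total. By (3) and (16), its steps sum to $O(\ell)$. Its iterates are therefore $O(\ell)$, and so is $\Pi g$ along the run. Hence $|\Pi(p_i-x)|+|\Pi(p_j-x)|\le C\ell^2$. For small $\ell$ this contradicts (15). The sets $W(f_i)\cap V$ are therefore pairwise disjoint. $\square$

**Remark 2** The objectives satisfying the three hypotheses of Theorem 4 form an open subset of $C^2(B)$, so removing $\mathcal M$ leaves a dense subset of it. Indeed, (A) and the second-order condition persist, by the implicit function theorem and compactness. Next take $d'\in(\bar d_{\min},d)$. The minimizers of a slightly perturbed $L(\cdot,d')$ lie near $\bar x$. The lower bound in (4) holds for every subgradient $v$ of $\varphi$, so these minimizers are feasible. Thus the perturbed threshold is at most $d'$.

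## 4 Dual Penalty Update

In this section $\varphi$ is Euclidean. In addition to (A), we assume the following.

**(B)** $H$ is differentiable at $\bar d_{\min}$, $\lambda\ne0$, and $\nabla^2\Lambda(\bar x)$ is positive definite on $\{y: Jy\in\mathbb R\lambda\}$.

For $d<\bar d_{\min}$, define

$$\Omega(d):=\{x\in X: f^+(x)>0,\ L(x,d)\le\bar H\}.$$

This set contains $\{L(\cdot,d)<\bar H\}$, which is nonempty by Theorem 1. We write $\eta:=\bar d_{\min}-d$ and $G:=\bar H-L(x,d)$. Constants in this section do not depend on $d$.

**Lemma 5** *Under (A) and (B), there is $d^*\in[0,\bar d_{\min})$ such that $\Omega(d^*)$ has its closure in $\operatorname{int}X$ and*

$$|x|\le C\eta,\qquad |g(x)|^2+G\ge\eta^2/C \tag{17}$$

*for $d^*\le d<\bar d_{\min}$ and $x\in\Omega(d)$. If, moreover, $h$ is affine, $f_0$ is strongly convex and $\{f_0\le\bar H\}\subset\operatorname{int}X$, then one can take $d^*=0$.*

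**Proof.** By Theorem 1, the compact sets $\{L(\cdot,d)\le\bar H\}$ decrease to $\{0\}$ as $d\uparrow\bar d_{\min}$. Let $d_j\uparrow\bar d_{\min}$ and $x_j\in\Omega(d_j)$, and suppose that $x_j/|x_j|\to y$. By (1) and (2),

$$\bar d_{\min}|Jy|\le\langle\lambda,Jy\rangle\le|\lambda|\,|Jy|\le\bar d_{\min}|Jy|.$$

So $Jy\in\mathbb R\lambda$. By (B), there is $\mu>0$ such that $\Lambda(x)\ge\mu|x|^2$ on $\Omega(d)$ when $d$ is close to $\bar d_{\min}$. Now (1) gives

$$\mu|x|^2\le\Lambda(x)\le\langle\lambda,h(x)\rangle-d\,|h(x)|\le(|\lambda|-d)\,|h(x)|. \tag{18}$$

Hence $d<|\lambda|$ for all such $d$, so $|\lambda|=\bar d_{\min}$. The first bound in (17) follows from (18).

Put $w:=d\,v(x)-\lambda$. By (18), $\langle\lambda,v(x)\rangle\ge d$. Therefore $\eta^2\le|w|^2\le|\lambda|^2-d^2$. We also have

$$g=\nabla\Lambda(x)+Dh(x)^\top w,\qquad \langle w,h(x)\rangle=-G-\Lambda(x).$$

If $|x|/\eta$ is below a suitable positive constant, the first identity gives $|g|\ge\eta/C$. Otherwise we use Taylor's formula and the fact that $w\to0$ as $\eta\to0$. For $d$ close to $\bar d_{\min}$, they give

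$$\langle g,x\rangle=2\Lambda(x)+\langle w,h(x)\rangle+o(|x|^2)\ge\tfrac{\mu}{2}|x|^2-G. \tag{19}$$

So either $|g|\ge\mu|x|/4$ or $G\ge\mu|x|^2/4$. This proves (17).

In the convex case there is $\mu>0$ such that $\Lambda(x)\ge\mu|x|^2$ and $\langle\nabla\Lambda(x),x\rangle\ge\Lambda(x)+\mu|x|^2$ on $B$. Also $h(x)=Jx$. Thus (18) and the inequality $\langle g,x\rangle\ge\frac{\mu}{2}|x|^2-G$ hold for every $d\in[0,\bar d_{\min})$, and the same argument applies. $\square$

We use the rule [4, formula (27)], with the dual value $H(d_k)$ replaced by the value reached after one gradient step. For $\beta=1$ this is an inexact form of Dinkelbach's method [6] for the ratio $(\bar H-f_0)/f^+$. Related schemes for fractional programs are studied in [3]. Here the denominator of the ratio vanishes at the limit point.

**Gradient Method with Dual Penalty Update**

**Step 0** Choose $\beta\in(0,1]$, $d_0\in[d^*,\bar d_{\min})$ and $x_0\in\Omega(d_0)$.

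**Step $k$.1** Obtain $x_{k+1}$ from $x_k$ by one iteration of the gradient method with $d=d_k$.

**Step $k$.2** Set

$$d_{k+1}=d_k+\beta\,\frac{\bar H-L(x_{k+1},d_k)}{f^+(x_{k+1})}. \tag{20}$$

**Theorem 5** *Assume (A) and (B), and let $\varphi$ be Euclidean. For either trial step and any $\alpha,c,\theta$, the method above is well defined, $d_k<d_{k+1}<\bar d_{\min}$, and*

$$|x_k-\bar x|\le C(\bar d_{\min}-d_k)=O(1/k).$$

*If $m=1$ and the trial step is constant, then $\bar d_{\min}-d_k$ tends to zero at least geometrically.*

**Proof.** Suppose that $d_k\in[d^*,\bar d_{\min})$ and $x_k\in\Omega(d_k)$. Write $f^+$, $g$, $G$ and $\eta_k$ for the values at $(x_k,d_k)$, and let $t=t_k$.

The ball of radius $f^+/C$ about $x_k$ lies in $X$, and on it the constraint violation is at least $f^+/2$. The Hessian of $L(\cdot,d_k)$ has norm at most $C/f^+$ on this ball. Since $|g|\le C$, every trial step of length at most $f^+/C$ satisfies (3). Hence $t\ge f^+/C$. By (3) and (17),

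$$G':=\bar H-L(x_{k+1},d_k)\ge G+ct|g|^2>0.$$

Thus $x_{k+1}$ is infeasible and belongs to $\Omega(d_k)$. By (20), $d_{k+1}>d_k$ and

$$L(x_{k+1},d_{k+1})=\bar H-(1-\beta)G'\le\bar H.$$

Theorem 1 gives $L(x_{k+1},\bar d_{\min})>\bar H$. So $d_{k+1}<\bar d_{\min}$ and $x_{k+1}\in\Omega(d_{k+1})$.

It remains to estimate $\eta_k-\eta_{k+1}=\beta G'/f^+(x_{k+1})$. We have $f^+(x_{k+1})\le C\eta_k$ by (17), and also $f^+(x_{k+1})\le f^++Ct|g|$. By (17), either $G\ge\eta_k^2/C$ or $|g|\ge\eta_k/C$. In the first case, $\eta_k-\eta_{k+1}\ge\eta_k/C$. In the second case,

$$\eta_k-\eta_{k+1}\ge\frac1C\min\Big\{\frac{t|g|^2}{f^+},\ |g|\Big\}\ge\frac{\eta_k^2}{C}. \tag{21}$$

In both cases $1/\eta_{k+1}\ge1/\eta_k+1/C$. With (17), this proves the $O(1/k)$ estimate.

If $m=1$, the Hessian is bounded by $C$ on the ball considered above. With a constant trial step we then have $t\ge\min\{1,f^+/|g|\}/C$. Since $f^+\le C\eta_k$, the minimum in (21) is at least $\eta_k/C$. Therefore $\eta_{k+1}\le(1-1/C)\,\eta_k$. $\square$

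## 5 Examples

In both examples $X$ is a ball centred at $0$, $m=1$, the trial step is constant and $\theta=1/2$.

**Example 1** Write $x=(u,y)\in\mathbb R\times\mathbb R^{n-1}$, and let

$$f_0(x)=\tfrac12(u-1)^2+\tfrac12|y|^2,\qquad h(x)=u.$$

Then $\bar x=0$ and $\lambda=\bar d_{\min}=1$. Let $d>1$. The method gives $y_{k+1}=(1-t_k)y_k$.

In $U$ all steps are smaller than $1$, and all limits are feasible. Hence $W_\epsilon$ contains $U\cap\{|y|\le\epsilon\}$. The exponent $n-m$ approached in Remark 1 therefore cannot be increased.

Now take $\alpha=1$ and $c<1/2$, and let $X$ be large. If $0<u_0<1$ and $|y_0|$ is large enough, the first trial step is accepted, and it gives $y_1=0$. The run then stays on the $u$-axis and converges to $0$. So the exceptional values of $\alpha$ in Theorem 3(b) can occur.

**Example 2** Let $h$ be any real $C^2$ function with $h(0)=0$ and $\nabla h(0)\ne0$, and put $f_0(x)=|x|^2-h(x)$. In general neither the objective nor the feasible set is convex. We have $\lambda=1$, $\Lambda(x)=|x|^2$, and

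$$L(x,1)=|x|^2+|h(x)|-h(x)\ge|x|^2.$$

Hence $\bar d_{\min}=1$ and $X(1)=\{0\}$, so (A) and (B) hold.

Fix any $d>1$, however close to $1$, and let $\alpha$ lie outside the countable set in Theorem 3(b). The gradient method then misses the solution from almost every starting point. With the update (20), the same line search converges to the solution at a linear rate from every point of $\Omega(d_0)$, provided that $d_0<1$ is close enough to $1$.

## 6 Conclusion

In the settings of Theorems 3 and 4, a parameter above the penalty threshold gives the right minimizer, but the gradient method almost never finds it. This happens in exact arithmetic. Under the hypotheses of Theorem 5, the dual penalty update of [4] stays below the threshold and makes the same method converge, without solving any subproblem.

We have not proved the conclusion of Theorem 4 for every objective. When $m\ge2$, this remains open for polyhedral penalties, and for the Euclidean penalty with a constant trial step outside case (ii) of Theorem 3. Theorem 5 uses the exact optimal value, and is local except in the convex case of Lemma 5. Finally, the experiments in [4] used the Nelder–Mead method (see [10]), to which our results do not apply.

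## References

[1] P.-A. Absil, R. Mahony, and B. Andrews (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, **16**(2), 531–547.

[2] A. Asl, and M. L. Overton (2020). Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions. *Optimization Methods and Software*, **35**(2), 223–242.

[3] R. I. Boţ, and E. R. Csetnek (2017). Proximal-gradient algorithms for fractional programming. *Optimization*, **66**(8), 1383–1396.

[4] R. S. Burachik, and C. Y. Kaya (2007). An update rule and a convergence result for a penalty function method. *Journal of Industrial and Management Optimization*, **3**(2), 381–398.

[5] J. V. Burke (1991). An exact penalization viewpoint of constrained optimization. *SIAM Journal on Control and Optimization*, **29**(4), 968–998.

[6] W. Dinkelbach (1967). On nonlinear fractional programming. *Management Science*, **13**(7), 492–498.

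[7] T. Glasmachers (2020). Global convergence of the (1+1) evolution strategy to a critical point. *Evolutionary Computation*, **28**(1), 27–53.

[8] C. Huang, and Z. Zhang (2026). Non-convergence analysis of probabilistic direct search. arXiv:2606.01320.

[9] A. S. Kechris (1995). *Classical Descriptive Set Theory*. Springer, New York.

[10] J. C. Lagarias, J. A. Reeds, M. H. Wright, and P. E. Wright (1998). Convergence properties of the Nelder–Mead simplex method in low dimensions. *SIAM Journal on Optimization*, **9**(1), 112–147.

[11] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht (2016). Gradient descent only converges to minimizers. *Proceedings of Machine Learning Research*, **49**, 1246–1257.

[12] A. S. Lewis, and M. L. Overton (2013). Nonsmooth optimization via quasi-Newton methods. *Mathematical Programming*, **141**, 135–163.

[13] A.-A. Muşat, and N. Boumal (2025). Gradient descent avoids strict saddles with a simple line-search method too. Preprint.

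[14] P. Wolfe (1975). A method of conjugate subgradients for minimizing nondifferentiable functions. *Mathematical Programming Study*, **3**, 145–173.
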